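# Spectral Gaps and Entire Spectra in Input-Sparsity Quantum Time without QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Carrera Vazquez and Sobczyk approximate the $k$-th spectral gap $\Delta_k$ of an $N\times N$ Hermitian matrix to relative error $\epsilon$ in quantum time $\widetilde O(N^2/(\epsilon\Delta_k)^2)$, assuming QRAM. We ask whether a speed-up remains when the matrix is an ordinary list of numbers and every gate is counted. It does, in exchange for $\widetilde O(N)$ qubits.

For a Hermitian matrix of norm at most one with at most $M\ge N$ nonzero entries, we approximate **all** eigenvalues, with multiplicities, to additive error $\epsilon$ in time $\widetilde O(M/\epsilon)$. No QRAM is used, and the bound includes all classical work. The gap then costs $\widetilde O(M/(\epsilon\Delta_k))$. If the inverse has norm at most $\kappa$, the determinant costs $\widetilde O(M\kappa/\epsilon)$ to relative error $\epsilon$.

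We also prove that classical matrix–vector methods need $\Omega(N)$ products to locate a gap of constant size. With polylogarithmically many passes over the entries, exact eigenvalue counting needs $\widetilde\Omega(N)$ qubits of memory. In the same setting, approximating a well-conditioned determinant to inverse polylogarithmic error needs $\widetilde\Omega(N^2)$ classical bits.

## 1 Introduction

Let $H$ be an $N\times N$ Hermitian matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. A few matrix–vector products reveal the two ends of its spectrum. An interior eigenvalue with a prescribed index is harder to find, since one must know exactly how many others lie above it. This is the main difficulty in the following problem, studied in [1].

**Problem 1.1 (Spectral gap and midpoint).** Let $\Delta_k=\lambda_k-\lambda_{k+1}>0$ and $\mu_k=(\lambda_k+\lambda_{k+1})/2$. Given $H$, $k$ and $\epsilon\in(0,1)$, find $\widehat\Delta_k$ and $\widehat\mu_k$ such that
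$$|\widehat\Delta_k-\Delta_k|\le\epsilon\Delta_k,\qquad |\widehat\mu_k-\mu_k|\le\epsilon\Delta_k/2 .$$

The problem arises when choosing a splitting point for a divide-and-conquer eigensolver, or the Fermi level for a given number of electrons.

For large gaps, the quantum algorithm of [1] improves on the known classical bounds, provided that the entries can be looked up in superposition at polylogarithmic cost. With the $O(N^2)$-gate access circuit described in [1, Section 4], its bound becomes $\widetilde O(N^4/(\epsilon\Delta_k)^2)$. This suggests a question.

> Can a quantum computer count eigenvalues faster than matrix multiplication if it must pay for every entry, every time it uses the matrix?

### 1.1 Existing algorithms and complexity bounds

Classically, all eigenvalues can be approximated in $N^{\omega+o(1)}$ time, with polylogarithmic dependence on the accuracy [2, 3]. Here $\omega<2.3712$ is the matrix multiplication exponent [4], and a recent preprint gives $\omega\le 9/4$ [5]. We know of no smaller exponent for Problem 1.1 on dense matrices, even for constant $\epsilon$ and $\Delta_k$. The faster spectral histogram algorithms of [6] count only approximately. This does not suffice here, because a count that is wrong by one selects a different gap.

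Quantum algorithms for eigenvalue counts and determinants, such as [1, 7], make order $N$ or more calls to the matrix at the accuracy that we need. For unstructured dense data, each call has a circuit of size about $N^2$. Moreover, the standard block-encodings that are cheap to compile can have normalization $\sqrt N\|H\|$ or worse. See [8, 9, 10] for such circuits. Jaques and Rattew [11] show that most of the advantage in applying a matrix function to a vector disappears once the work of an active QRAM is counted.

Three lines of work are closest to ours.

- **Antisymmetric states.** Hillery and Bužek [12] used them to learn the eigenvalues of an unknown gate. Agerskov and Splittorff [13] used them for the determinant of a unitary. In both works the unitary is applied to each particle separately.
- **Fermionic circuits.** Kerenidis and Prakash [14] sample determinantal distributions with circuits whose size matches the input. Their input is a matrix whose columns are already orthonormal.
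- **Mass production.** Many look-ups, or many copies of a unitary, can cost little more than one [15, 16]. These results do not provide a well-normalized encoding that can be compiled in nearly linear time.

### 1.2 Contributions and methodology

We answer the question affirmatively.

**Theorem 1.1 (see Theorems 3.1–3.3).** *Let $H$ be Hermitian with $\|H\|\le1$, given as a list of at most $M\ge N$ nonzero entries. With $\widetilde O(N)$ qubits and no QRAM, one can compute, with probability at least $1-\delta$:*

1. *values $\widehat\lambda_1,\dots,\widehat\lambda_N$ with $\max_j|\widehat\lambda_j-\lambda_j|\le\epsilon$, in time $\widetilde O(M/\epsilon)$;*
2. *a solution of Problem 1.1 in time $\widetilde O(M/(\epsilon\Delta_k))$, without knowing $\Delta_k$;*
3. *$\det H$ to relative error $\epsilon$ in time $\widetilde O(M\kappa/\epsilon)$, given $\kappa\ge\|H^{-1}\|$.*

For Problem 1.1 on dense matrices, the bounds compare as follows.

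| Algorithm | Time | Quantum memory |
|---|---|---|
| Classical [3] | $N^{\omega+o(1)}$ | none |
| [1], with QRAM | $\widetilde O(N^2/(\epsilon\Delta_k)^2)$ | $O(\log N)$ qubits and $\widetilde O(N^2)$ words of QRAM |
| [1], without QRAM | $\widetilde O(N^4/(\epsilon\Delta_k)^2)$ | $O(\log N)$ qubits |
| This work | $\widetilde O(N^2/(\epsilon\Delta_k))$ | $\widetilde O(N)$ qubits |

The last bound is polynomially below $N^{9/4}$ whenever $\epsilon\Delta_k\ge N^{-c}$ for a constant $c<1/4$. It holds even with nearest-neighbour gates on a line.

The algorithm has four steps:

1. Turn each nonzero entry into a Givens rotation, and combine a few sweeps of these rotations into a block-encoding.
2. Prepare the antisymmetric state of $N$ particles.
3. Run phase estimation on all particles together.
4. Measure once and sort the results.

#### Encoding at the scale of the spectral norm

Losing a factor $\sqrt N$ in the normalization would give time $N^{5/2}$ and no speed-up. We prove that the $m$-th Taylor coefficient of a sweep has norm at most $(1+\ln 2N)^{m-1}\|H\|^m$, for every Hermitian $H$. This yields a block-encoding with polylogarithmic normalization and exponentially small error, which can be written down directly from the entries.

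#### All eigenvectors for the price of one

The antisymmetric state is oblivious in a strong sense: for every matrix, it contains each vector of an eigenbasis exactly once. We store its particles by their current coordinate. The exclusion principle keeps the number of particles at each coordinate logarithmic, apart from a negligible amplitude, even though they carry phase-estimation registers. A rotation of two coordinates can therefore be applied to all $N$ particles with polylogarithmically many gates.

#### Lower bounds

As in [1], the speed-up in time is measured against known classical algorithms. We prove no general classical time lower bound. Section 5 gives unconditional bounds in two restricted models: matrix–vector products, and passes over the entries.

### 1.3 Notation

The spectral norm is $\|\cdot\|$ and the imaginary unit is $\mathrm i$. We assume $N\ge2$ and $\epsilon,\delta\in(0,1)$. The notation $\widetilde O$ hides factors polylogarithmic in $N,1/\epsilon,1/\delta$ and, where they occur, $1/\Delta_k$ and $\kappa$.

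The coordinates of $\mathbb C^D$ are called *sites*. A *rotation* is a unitary that acts on at most two sites and fixes the others. For orthonormal vectors we write
$$\phi_1\wedge\dots\wedge\phi_N=\frac1{\sqrt{N!}}\sum_{\pi\in S_N}\operatorname{sgn}(\pi)\,\phi_{\pi(1)}\otimes\dots\otimes\phi_{\pi(N)} .$$

### 1.4 Model of computation

A classical computer reads the entries and issues one- and two-qubit gates and measurements. *Time* is the number of classical steps plus the number of quantum operations. No memory is addressed in superposition.

We describe gates exactly. Since gate errors add, polylogarithmically many bits of each entry suffice. By the Solovay–Kitaev theorem, a fixed gate set costs only another polylogarithmic factor.

### 1.5 Outline

Section 2 develops the subroutines and Section 3 proves Theorem 1.1. Section 4 treats nearest-neighbour circuits, Section 5 gives the lower bounds, and Section 6 concludes. Imported results are stated in Appendix A.

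## 2 Main subroutines

### 2.1 Block-encoding by Givens sweeps

For $i\le j$, let $H^{ij}$ keep only the entries $(i,j)$ and $(j,i)$ of $H$. The *sweep* $U(t)$ applies the rotations $\exp(\mathrm itH^{ij})$ in row-major order. At most $M$ of them are nontrivial.

The next proof applies the Fourier argument for triangular truncation [17] to every order of the sweep.

**Lemma 2.1 (Sweep).** *Let $L=1+\ln(2N)$. Then $U(t)=I+\mathrm itH+\sum_{m\ge2}(\mathrm it)^mC_m$, where*
$$\|C_m\|\le L^{m-1}\|H\|^m .$$

*Proof.* Let $H_s=\sum_{i\le j,\ i+j=s}H^{ij}$ be the $s$-th antidiagonal, for $2\le s\le2N$. Two rotations commute unless their index pairs have the form $\{i,j\}$ and $\{i,j'\}$ with $j<j'$. In that case the first pair comes earlier in row-major order and also has the smaller sum. We may therefore reorder the sweep as
$$U(t)=e^{\mathrm itH_{2N}}\cdots e^{\mathrm itH_2}.\tag{1}$$
The Dyson expansion of this product has coefficients
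$$C_m=\int_{2\le x_1<\dots<x_m<2N+1}H_{\lfloor x_m\rfloor}\cdots H_{\lfloor x_1\rfloor}\,dx .$$
In particular $C_1=H$.

Write $x_l=s_l+u_l$ with $s_l$ an integer and $u_l\in[0,1)$. Set $d_l=0$ if $u_l<u_{l+1}$, and $d_l=1$ otherwise. Then $C_m$ is the average over $u\in[0,1)^m$ of
$$\sum_{s_1,\dots,s_m}\ \prod_{l=1}^{m-1}\mathbf 1[s_{l+1}-s_l\ge d_l]\ H_{s_m}\cdots H_{s_1}.\tag{2}$$

For $d\in\{0,1\}$, let $g_d(\theta)=\sum_{r=d}^{d+2N-1}e^{-\mathrm ir\theta}$. Every integer $r$ with $|r|\le2N-2$ satisfies
$$\mathbf 1[r\ge d]=\frac1{2\pi}\int_{-\pi}^{\pi}g_d(\theta)e^{\mathrm ir\theta}\,d\theta .$$
Since $|g_d(\theta)|\le\min(2N,\pi/|\theta|)$, we have $\frac1{2\pi}\int|g_d|\le L$.

Substitute this integral for each indicator in (2), with variables $\theta_1,\dots,\theta_{m-1}$, and put $\theta_0=\theta_m=0$. The sums over $s_1,\dots,s_m$ now separate. With $\varphi=\theta_{l-1}-\theta_l$, the $l$-th sum is
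$$\sum_se^{\mathrm is\varphi}H_s=\Theta H\Theta,\qquad \Theta=\operatorname{diag}(e^{\mathrm i\varphi},\dots,e^{\mathrm iN\varphi}).$$
This matrix has norm $\|H\|$. Hence (2) has norm at most $L^{m-1}\|H\|^m$. ∎

We recover $H$ by differentiating the sweep numerically. The resulting sum is implemented as a linear combination of unitaries, in the spirit of [18].

**Lemma 2.2 (Encoding).** *Let $\|H\|\le1$ and $\xi\in(0,1/2)$. Let $q=O(\log(1/\xi))$ be the least positive integer with $4q\,4^{-q}\le\xi$. There is an explicit Hermitian unitary $R$ on $D=4qN$ sites, given as a product of $O(qM)$ rotations, whose leading $N\times N$ block is $\widetilde H/a$, where*
$$\|\widetilde H-H\|\le\xi,\qquad 1\le a\le4qL(1+\ln q).$$

*Proof.* Set $h=1/(2qL)$. The central difference formula $p'(0)=\sum_{0<|j|\le q}c_j\,p(jh)$ is exact for polynomials of degree at most $2q$. Its coefficients are
$$c_j=\frac{(-1)^{j+1}}{jh}\,\frac{(q!)^2}{(q-j)!\,(q+j)!},\qquad\text{so that}\qquad |c_j|\le\frac1{|j|h}.$$
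Thus $a=\sum_j|c_j|$ satisfies the upper bound. The lower bound follows from $\sum_jc_jjh=1$.

Let $B=-\mathrm i\sum_jc_jU(jh)$. The terms of $U$ of degree at most $2q$ contribute exactly $H$. By Lemma 2.1 and $|j|hL\le1/2$,
$$\|B-H\|\le\sum_{0<|j|\le q}\ \sum_{m>2q}(|j|hL)^{m-1}\le4q\,4^{-q}\le\xi .$$

Put $V_j=-\mathrm i\operatorname{sgn}(c_j)U(jh)$ and
$$V=\bigoplus_{0<|j|\le q}\begin{pmatrix}0&V_j\\V_j^\dagger&0\end{pmatrix}.$$
This Hermitian unitary is a product of $O(qM)$ rotations. Let $P$ be a $4q\times4q$ unitary whose first column lists each number $\sqrt{|c_j|/(2a)}$ twice. It can be chosen as a product of $4q-1$ rotations.

Take $R=(P^\dagger\otimes I)V(P\otimes I)$. Its leading block is $\widetilde H/a$ with $\widetilde H=(B+B^\dagger)/2$, and $\|\widetilde H-H\|\le\|B-H\|$. ∎

We use the qubitization structure of $R$ [19]. Let $Z$ be $+1$ on the first $N$ sites and $-1$ on the others. Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $\widetilde H$, placed on the first $N$ sites, with eigenvalues $\widetilde\lambda_1\ge\dots\ge\widetilde\lambda_N$. Then
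$$Zv_j=v_j,\qquad ZRv_j=2(\widetilde\lambda_j/a)v_j-Rv_j,\qquad\langle v_j,Rv_l\rangle=0\quad(j\ne l).$$
Consequently the spaces $\mathcal V_j=\operatorname{span}\{v_j,Rv_j\}$ are mutually orthogonal and invariant under $R$ and $Z$. The same identities show that the unitary $W=ZR$ satisfies
$$W+W^\dagger=2(\widetilde\lambda_j/a)\,I\quad\text{on }\mathcal V_j.\tag{3}$$

### 2.2 Oblivious state preparation

A *particle* has state space $\mathbb C^D\otimes(\mathbb C^2)^{\otimes w}$, consisting of a site and $w$ work qubits.

**Definition 2.1.** A *program* of length $T$ is a unitary $A$ on one particle, composed of $T$ steps. Each step is either a gate on at most two work qubits, or an application of $R$ or $Z$ controlled by one work qubit. Expanding $R$ and $Z$ into rotations turns a program into $O(TqM)$ *operations*, each a work gate or a controlled rotation.

Every step preserves each space $\mathcal V_j\otimes(\mathbb C^2)^{\otimes w}$. We will run the same program on $N$ particles, starting from
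$$\Omega=(e_1\otimes|0\rangle)\wedge\dots\wedge(e_N\otimes|0\rangle).$$
A unitary change of basis multiplies a wedge product by its determinant. Hence, up to a global phase,
$$\Omega=(v_1\otimes|0\rangle)\wedge\dots\wedge(v_N\otimes|0\rangle).\tag{4}$$

**Lemma 2.3.** *Let $A$ be a program.*

1. *Measuring all work registers of $A^{\otimes N}\Omega$ gives a uniformly random ordering of independent samples $y_1,\dots,y_N$. The sample $y_j$ is distributed as the work register of $A(v_j\otimes|0\rangle)$.*
2. *Apply any initial segment of the operations of $A$ to every particle of $\Omega$. The probability of finding at least $K$ particles at a given site is at most $2^K/K!$.*

*Proof.* By (4), the state after any initial segment is $\Phi=\phi_1\wedge\dots\wedge\phi_N$, where $\phi_j$ is the image of $v_j\otimes|0\rangle$.

*Part 1.* At the end of the program, $\phi_j$ lies in $\mathcal V_j\otimes(\mathbb C^2)^{\otimes w}$. The $N!$ terms of $\Phi$ therefore stay orthogonal when the work registers are measured. Each term has weight $1/N!$ and is a product state, which gives the stated distribution.

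*Part 2.* Let $\rho=\sum_j\operatorname{tr}_{\rm work}|\phi_j\rangle\langle\phi_j|$. Between two steps, its summands are density matrices supported on the orthogonal spaces $\mathcal V_j$. Thus $\rho\preceq I$ at those times.

At the start of a controlled $R$ or $Z$, split $\rho=\rho_0+\rho_1$ according to the value of the control. After a partial product $G$ of rotations, it has become $\rho_0+G\rho_1G^\dagger$. So $\rho\preceq2I$ at all times.

Fix a site $x$. Let $Q=|x\rangle\langle x|\otimes I$, and let $X$ be the number of particles found at $x$. The case $K>N$ is trivial. Otherwise, the reduced state of any $K$ particles is the uniform mixture of the states $\bigwedge_{j\in J}\phi_j$ with $|J|=K$. By Hadamard's inequality for positive semidefinite matrices,
$$\Pr[X\ge K]\le\mathbb E\binom XK=\sum_{|J|=K}\det\big[\langle\phi_j|Q|\phi_l\rangle\big]_{j,l\in J}\le\frac{\big(\sum_j\langle\phi_j|Q|\phi_j\rangle\big)^K}{K!}.$$
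The sum in the last expression is $\rho_{xx}\le2$. ∎

### 2.3 Running a program on all particles

**Lemma 2.4 (Batch execution).** *Let $A$ be a program of length $T$ with $w$ work qubits, and let $\zeta\in(0,1)$. For some $K=\Theta(\log(TqM/\zeta))$, there are an isometric encoding $E$, which maps basis states to basis states, and a circuit $\widehat A$ such that*
$$\|\widehat AE\Omega-EA^{\otimes N}\Omega\|\le\zeta .$$
*The circuit has $qN\operatorname{poly}(K,w)$ qubits. Its size, and the time to generate it, are $TqM\operatorname{poly}(K,w)$. The state $E\Omega$ can be prepared with $\widetilde O(N)$ gates and ancillas, with heralded success probability above $1/2$.*

*Proof.* **Encoding.** Give every site a register with $2K$ slots. A slot is either blank or holds a record $(\ell,y)$, where $\ell\in[N]$ is a label and $y\in\{0,1\}^w$.

To encode the basis state $\bigotimes_\ell|x_\ell,y_\ell\rangle$, put the record $(\ell,y_\ell)$ in register $x_\ell$. Within a register, sort the records by label and put the blanks last.

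Basis states that do not fit are mapped to distinct formal symbols, on which all circuits are taken to act as the identity. These symbols serve only to make $E$ an isometry. They never occur in the computation.

**Initial state.** In $E\Omega$, each of the first $N$ registers holds one record with work string $0$. Since $\operatorname{sgn}\pi=\operatorname{sgn}\pi^{-1}$, the $N$ labels are in the state $|1\rangle\wedge\dots\wedge|N\rangle$. Fact A.1 prepares this state.

**Work gates.** Apply the gate in every nonblank slot. This takes $O(DK)$ gates and leaves the order of the records unchanged.

**Controlled rotations.** Let the rotation act as the $2\times2$ unitary $g$ on sites $x,x'$. It fixes all other sites, so only these two registers are involved. If together they hold more than $2K$ records, do nothing. Otherwise:

1. Merge them into one list sorted by label. Give each record a bit that says whether it came from $x$ or $x'$.
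2. In each nonblank slot, apply $g$ to this bit, controlled by the designated work qubit of that record.
3. Split the list into two sorted registers according to these bits.

Merging and splitting are mutually inverse maps with classical circuits of size $\operatorname{poly}(K,w)$. By Fact A.2 they can be performed without garbage. The initial test can also be uncomputed, since the number of records is conserved. One controlled rotation thus costs $\operatorname{poly}(K,w)$ gates, and the resource bounds follow.

**Error.** Let $\Lambda$ project onto the basis states with at most $K$ particles at every site. For each operation $u$, the circuit $\widehat u$ just described satisfies $\widehat uE\Lambda=Eu^{\otimes N}\Lambda$.

Let $\Phi$ be the ideal state before $u$. Lemma 2.3 and a union bound over the sites give
$$\|(\widehat uE-Eu^{\otimes N})\Phi\|\le2\|(I-\Lambda)\Phi\|\le2\sqrt{D\,2^K/K!}\,.$$
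By telescoping, the total error is at most the sum of these bounds over the $O(TqM)$ operations. Since $2^K/K!\le2^{-K}$ for $K\ge11$, a value of $K$ of the stated order makes this sum at most $\zeta$. ∎

## 3 Main algorithms

Throughout this section, $H$ is Hermitian with $\|H\|\le1$ and at most $M\ge N$ nonzero entries.

> **Algorithm 1: $\mathsf{QSPEC}(H,\epsilon,\delta)$**
>
> 1. Construct $R$ and $a$ from Lemma 2.2 with $\xi=\epsilon/2$.
> 2. Let $A$ perform $O(\log(N/\delta))$ phase estimations of $W=ZR$, each to precision $\epsilon/(2a)$ and on fresh work qubits.
> 3. Prepare $E\Omega$, allowing $\lceil\log_2(3/\delta)\rceil$ attempts.
> 4. Apply $\widehat A$ from Lemma 2.4 with $\zeta=\delta/3$, and measure all registers.
> 5. For each record, take the median of $a\cos\widehat\theta$ over its phase estimates $\widehat\theta$.
> 6. Return the $N$ medians in decreasing order.

**Theorem 3.1 (All eigenvalues).** *Algorithm 1 uses $\widetilde O(N)$ qubits and time $\widetilde O(M/\epsilon)$. With probability at least $1-\delta$, its output satisfies $|\widehat\lambda_j-\lambda_j|\le\epsilon$ for every $j$.*

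*Proof.* By (3), the vector $v_j$ is a combination of orthogonal eigenvectors of $W$ whose phases $\theta$ all satisfy $a\cos\theta=\widetilde\lambda_j$. On each such eigenvector the phase estimations are independent. By Fact A.3, each gives $|a\cos\widehat\theta-\widetilde\lambda_j|\le\epsilon/2$ with probability at least $3/4$. Hoeffding's inequality then shows that, on input $v_j$, the median fails with probability at most $\delta/(3N)$.

By Lemma 2.3, measuring the ideal state yields one median for each $j$. Except with probability $\delta/3$, every median is within $\epsilon/2$ of its $\widetilde\lambda_j$. Sorting cannot increase the largest error, and Weyl's inequality gives $|\widetilde\lambda_j-\lambda_j|\le\epsilon/2$. Steps 3 and 4 each add at most $\delta/3$ to the failure probability.

Finally, $a$, $q$ and $w$ are polylogarithmic, and $T=\widetilde O(1/\epsilon)$. Lemma 2.4 gives the complexity. ∎

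In particular, one run answers the counting queries of [1] exactly, at all thresholds farther than $\epsilon$ from the spectrum. Applied to $\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$, it gives all singular values of a square matrix $B$ with $\|B\|\le1$.

> **Algorithm 2: $\mathsf{QGAP}(H,k,\epsilon,\delta)$**
>
> For $\ell=1,2,\dots$:
>
> 1. Set $\eta=2^{-\ell}$ and run $\mathsf{QSPEC}(H,\eta,\delta/(2\ell^2))$.
> 2. Set $\widehat\Delta_k=\widehat\lambda_k-\widehat\lambda_{k+1}$ and $\widehat\mu_k=(\widehat\lambda_k+\widehat\lambda_{k+1})/2$.
> 3. If $\widehat\Delta_k\ge4\eta/\epsilon$, return these two values.

**Theorem 3.2 (Gap and midpoint).** *Let $\Delta_k>0$. With probability at least $1-\delta$, Algorithm 2 solves Problem 1.1 using $\widetilde O(N)$ qubits and time $\widetilde O(M/(\epsilon\Delta_k))$.*

*Proof.* Since $\sum_\ell1/(2\ell^2)<1$, all calls succeed with probability at least $1-\delta$. In that event, every round has $|\widehat\Delta_k-\Delta_k|\le2\eta$ and $|\widehat\mu_k-\mu_k|\le\eta$.

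At termination, $\Delta_k\ge4\eta/\epsilon-2\eta\ge2\eta/\epsilon$. This gives both guarantees. Conversely, the test is passed once $\eta\le\epsilon\Delta_k/6$. Up to logarithmic factors, the costs form a geometric series with last term $\widetilde O(M/(\epsilon\Delta_k))$. ∎

Multiplying the estimates of Theorem 3.1 would accumulate $N$ errors. To obtain the determinant, we add the logarithms coherently in the phase of $\Omega$. This phase was used for unitary matrices in [13].

**Theorem 3.3 (Determinant).** *Given $\kappa\ge\|H^{-1}\|$, one can approximate $\det H$ to relative error $\epsilon$, with probability at least $1-\delta$, using $\widetilde O(N)$ qubits and time $\widetilde O(M\kappa/\epsilon)$.*

*Proof.* Theorem 3.1 with accuracy $1/(2\kappa)$ gives the sign. It remains to find $\ln|\det H|$ to within $\epsilon/2$.

Use Lemma 2.2 with $\xi=\epsilon/(16N\kappa)$. Then $\ln|\det\widetilde H|$ is within $\epsilon/8$ of $\ln|\det H|$. Write $\widetilde\lambda_j=a\cos\theta_j$, so that $|\cos\theta_j|\ge\beta:=1/(2a\kappa)$.

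**Approximating the logarithm.** Let $b=\lceil4/\beta\rceil$ and $r=\lceil\log_2(8N/(\epsilon\beta))\rceil$. Let $J$ be a sum of $r$ independent uniform variables on $\{0,\dots,b-1\}$, and put
$$\gamma_m=\frac{(-1)^{m+1}}{m}\Pr[J\ge m],\qquad1\le m\le rb .$$
These numbers are computable in time $\widetilde O(\kappa)$ by repeated prefix sums. Their absolute values sum to at most $\alpha:=1+\ln(rb)$.

Let $z=e^{2\mathrm i\theta_j}$. Truncate the series of $\ln(1+z)$ after $J$ terms and average the remainder over $J$. This gives
$$\ln(1+z)-\sum_m\gamma_mz^m=\int_0^z\frac{\mathbb E[(-u)^J]}{1+u}\,du,\qquad\mathbb E[(-u)^J]=\left(\frac{1-(-u)^b}{b(1+u)}\right)^r .$$
On the segment from $0$ to $z$ we have $|1+u|\ge|1+z|/2\ge\beta$. The integral therefore has modulus at most $2^{-r}/\beta\le\epsilon/(8N)$.

Define $F=\frac12\sum_m\gamma_m(W^{2m}+W^{-2m})$. By (3), it acts on $\mathcal V_j$ as the scalar $f_j=\sum_m\gamma_m\cos(2m\theta_j)$. Taking real parts above shows that $f_j$ is within $\epsilon/(8N)$ of $\ln(2|\widetilde\lambda_j|/a)$. Hence $f=\sum_jf_j$ satisfies
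$$\big|f+N\ln(a/2)-\ln|\det H|\big|\le\epsilon/4,\qquad|f|\le N\alpha .\tag{5}$$

**Reading the phase.** For $t>0$, apply Fact A.4 to $F$ on $\lceil\alpha t\rceil$ equal time segments. Selecting one of the powers $W^{\pm2m}$ takes $O(rb)$ controlled applications of $R$ and $Z$. We obtain a program $A_t$ of length $\widetilde O(\kappa(1+t))$, with polylogarithmically many work qubits, that implements $e^{\mathrm itF}$ to error $1/(100N)$.

By (4) and Lemma 2.4 with $\zeta=1/100$,
$$\|\widehat A_tE\Omega-e^{\mathrm itf}E\Omega\|\le1/50 .$$
Logarithmically many Hadamard tests of $\widehat A_t$ now determine $tf$ modulo $2\pi$ to within $1/4$. We take enough repetitions to keep the total failure probability below $\delta$.

Following Kitaev [20], do this for $t=2^\ell/(N\alpha)$ with $\ell=0,1,\dots$, until $t\ge2/\epsilon$. Initially $|tf|\le1$. At each later stage, doubling the previous estimate resolves the multiple of $2\pi$. The last stage gives $f$ to within $\epsilon/8$, and (5) gives the required accuracy.

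There are logarithmically many stages, each of cost $\widetilde O(M\kappa/\epsilon)$. ∎

## 4 Complexity on a line of qubits

For dense matrices, the speed-up does not rely on long-range gates. We use a swap network, as in [21].

**Corollary 4.1.** *Algorithm 1 can be run on a line of $\widetilde O(N)$ qubits, with $\widetilde O(N^2/\epsilon)$ nearest-neighbour gates and depth $\widetilde O(N/\epsilon)$. The same holds for Algorithm 2, with probability at least $1-\delta$, after replacing $\epsilon$ by $\epsilon\Delta_k$.*

*Proof.* Group the $4q$ registers that belong to matrix index $i$, together with their ancillas, into a *cell*. A cell has polylogarithmically many qubits. Apart from state preparation and sweeps, everything acts within cells and runs in parallel.

Start with the cells in the order $1,\dots,N$, and perform a sweep in the order (1). In round $s$, apply the rotations with $i+j=s$, and exchange the cells $i$ and $j$ of each such pair with $i<j$.

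We check that these cells are adjacent. Before round $s$, exactly the pairs with sum below $s$ have been exchanged. If $i<j$ and $i+j=s$, a third cell $l$ is thus to the left of both when $i<l<j$, and to the right of both otherwise.

Each round therefore has polylogarithmic depth. Undoing the exchanges restores the original order, and an inverse sweep is the same circuit run backwards. Each of the $\widetilde O(1/\epsilon)$ sweeps has depth $\widetilde O(N)$.

State preparation has polylogarithmically many layers, by Fact A.1. Each layer can be routed on the line in depth $\widetilde O(N)$ by odd–even transposition sort. Multiplying depth by width bounds the number of gates. ∎

## 5 Lower bounds in the black-box and streaming models

### 5.1 Matrix–vector products

For constant $\epsilon$ and $\Delta_k$, Algorithm 2 costs as much as polylogarithmically many products $v\mapsto Hv$. Classical methods that see $H$ only through such products, including Krylov methods and stochastic trace estimation, need linearly many. The proof uses rotational invariance in the manner of [22].

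**Theorem 5.1.** *Let $N$ be even and $k=N/2$. Consider a classical randomized algorithm that accesses $H$ through adaptive matrix–vector products. If it solves Problem 1.1 with probability at least $2/3$ whenever $\|H\|\le1/2$ and $\Delta_k=1/2$, then it needs at least $(N-2)/11$ products.*

*Proof.* Write $N=2m+2$. Let $P$ be a Haar-random projector of rank $r\in\{m,m+1\}$ on $\mathbb C^{2m+1}$, and let $H=(P-\frac12I)\oplus0$. In both cases $\Delta_k=1/2$. The midpoint is $-1/4$ for $r=m$ and $1/4$ for $r=m+1$, so a correct answer determines $r$.

We may fix the coins of the algorithm and assume that it makes $T<m$ queries. We maintain the following invariant. After $t$ queries, $P$ is known on an invariant subspace of dimension $2t$. Conditionally on the transcript, it is Haar-random of rank $r-t$ on the orthogonal complement.

Without loss of generality, the next query is a unit vector $v$ in this complement. Then
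$$Pv=\beta v+\sqrt{\beta(1-\beta)}\,u,\qquad\beta\sim\mathrm{Beta}(r-t,\ 2m+1-r-t).$$
Here $u$ is independent of $\beta$, and is uniform among the unit vectors of the complement that are orthogonal to $v$. The span of $u$ and $v$ is invariant, and $P$ has rank one on it. Unitary invariance then restores the invariant.

With $s=m-t$, the two laws of $\beta$ are $\mathrm{Beta}(s+1,s)$ and $\mathrm{Beta}(s,s+1)$. Their relative entropy is $\mathbb E\ln\frac{\beta}{1-\beta}=1/s$, where the expectation is under the first law. The two transcripts thus have relative entropy at most $T/(m-T)$.

Their total variation distance must be at least $1/3$. Pinsker's inequality gives $T/(m-T)\ge2/9$, that is, $T\ge2m/11$. ∎

### 5.2 Passes over the entries

A *pass* reads the upper triangle of $H$ in row-major order, forwards or backwards. Consider algorithms that make $p$ passes and keep $S$ bits and qubits in total.

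Our circuits depend on $H$ only through sweeps and inverse sweeps, and each of these is one pass. Hence Theorems 3.1 and 3.3 have $p=\operatorname{polylog}N$ and $S=\widetilde O(N)$ whenever $1/\epsilon$, $1/\delta$ and $\kappa$ are polylogarithmic.

**Theorem 5.2.** *Let $N$ be a sufficiently large multiple of $6$, and require success probability $2/3$.*

1. *A quantum algorithm that counts the negative eigenvalues whenever $\|H\|\le1$ and $\|H^{-1}\|\le8$ has $pS=\Omega(N)$.*
2. *A classical algorithm that approximates $\det H$ to relative error $(\log N)^{-7}$ whenever $\frac14I\preceq H\preceq I$ has $pS=\Omega(N^2/\log^2N)$.*

*Proof.* In both parts, Alice knows an initial set of rows of the upper triangle and Bob knows the rest. They simulate the algorithm by exchanging its memory, with $O(pS)$ communication.

*Part 1.* Let $n=N/2$. For $x,y\in\{0,1\}^n$, take
$$H=\frac13\begin{pmatrix}2\operatorname{diag}(x)&I\\I&2\operatorname{diag}(y)\end{pmatrix}.$$
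The matrix $3H$ splits into $2\times2$ blocks. The $i$-th block has spectrum $\{\pm1\}$, $\{1\pm\sqrt2\}$ or $\{1,3\}$, according as $x_i+y_i$ is $0$, $1$ or $2$. So the promise holds, and there are $n-\sum_ix_iy_i$ negative eigenvalues. This count gives the inner product modulo two, and Fact A.5 applies.

*Part 2.* We recover the trace of a cube from determinants, an idea used in [6]. Let $n=N/3$, and let $X,Y\in\{\pm1\}^{n\times n}$ satisfy $|\operatorname{tr}(XY^\top)|\ge n$. By Fact A.5, finding the sign of this trace requires $\Omega(n^2)$ bits of communication.

The players multiply $X$ and $Y$ entrywise by the same public random sign matrix. This preserves the trace. With probability $1-o(1)$, both matrices now have norm at most $3\sqrt n$. In that event
$$G=\frac1{14}\begin{pmatrix}0&X/\sqrt n&I\\X^\top/\sqrt n&0&Y^\top/\sqrt n\\I&Y/\sqrt n&0\end{pmatrix}$$
has norm at most $1/2$, and $\operatorname{tr}G^3=6\cdot14^{-3}\operatorname{tr}(XY^\top)/n$. It suffices to find $\operatorname{tr}G^3$ to additive error $o(1)$.

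For $|t|\le1$, the matrix $\frac12(I+tG)$ satisfies the promise. The players can therefore evaluate $\psi(t)=\ln\det(I+tG)$ to error $O(\log^{-7}N)$.

On $[-1,1]$, the function $\psi$ is within $1/N$ of its Taylor polynomial of degree $d=\lceil2\log_2N\rceil$. The cubic coefficient of this polynomial is $\frac13\operatorname{tr}G^3$. Evaluate $\psi$ at the $d+1$ Chebyshev nodes, taking the median of $O(\log d)$ runs at each node, and interpolate.

The interpolant is within $O(d^{-7}\log d)$ of the Taylor polynomial on $[-1,1]$. Three applications of Markov's inequality for polynomials bound the error in the cubic coefficient by $O(d^{-1}\log d)=o(1)$. Hence $pS\,d\log d=\Omega(n^2)$, which implies the claim. ∎

For polylogarithmically many passes, part 1 shows that the memory of Algorithm 1 is optimal up to logarithmic factors. Part 2 shows that Theorem 3.3 has an unconditional, nearly quadratic advantage in memory.

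## 6 Conclusion

The quantum speed-up for spectral gaps does not require QRAM. With nearly linearly many qubits, the entire spectrum of a Hermitian matrix of norm at most one can be approximated to constant accuracy in time nearly linear in the input size.

Two questions remain open. We do not know whether the factor $1/\epsilon$ in Theorem 3.1 is necessary; reducing it would extend the speed-up to smaller gaps. We also do not know whether the classical memory bound of Theorem 5.2 holds for eigenvalue counting with a constant gap.

## A Preliminaries

**Fact A.1 (Antisymmetrization [23, Section II]).** The state $|1\rangle\wedge\dots\wedge|N\rangle$ can be prepared with $\widetilde O(N)$ gates and qubits, in depth $\operatorname{polylog}N$. Success is heralded and has probability above $1/2$.

**Fact A.2 (Reversible computation [24]).** Suppose that a bijection between two sets of strings and its inverse both have Boolean circuits of size at most $s$, counting inputs. Then the bijection can be performed in place with $O(s)$ reversible gates and ancillas. All ancillas are returned to zero.

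**Fact A.3 (Phase estimation [20, 25]).** Let $\beta\in(0,1/2)$. Given an eigenvector of a unitary $W$ with eigenvalue $e^{\mathrm i\theta}$, phase estimation returns $\theta$ modulo $2\pi$ to within $\beta$ with probability at least $3/4$, and preserves the eigenvector. It uses $O(1/\beta)$ controlled applications of $W$, $O(\log(1/\beta))$ ancillas and $O(\log^2(1/\beta))$ other gates.

**Fact A.4 (Simulation of a sum of unitaries [26]).** Let $F=\sum_{l=1}^n\alpha_lW_l$ be Hermitian, where the $W_l$ are unitary, $\alpha_l\ge0$ and $\sum_l\alpha_l\le\alpha$. For $|\tau|\le1/\alpha$ and $\zeta\in(0,1/2)$, there is a circuit $A$ such that, for all unit vectors $\phi$,
$$\|A(\phi\otimes|0\rangle)-e^{\mathrm i\tau F}\phi\otimes|0\rangle\|\le\zeta .$$
It acts on the system only through $O(\log(1/\zeta))$ controlled calls to $\sum_lW_l\otimes|l\rangle\langle l|$ and its inverse. It uses $\operatorname{polylog}(n/\zeta)$ ancillas. The number of other gates, and the time to generate them, are $n\operatorname{polylog}(n/\zeta)$.

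**Fact A.5 (Communication complexity).** Computing the inner product modulo two of two $n$-bit strings with bounded error requires $\Omega(n)$ qubits of communication [27]. For $x,y\in\{\pm1\}^m$, distinguishing $\langle x,y\rangle\ge\sqrt m$ from $\langle x,y\rangle\le-\sqrt m$ with bounded error requires $\Omega(m)$ classical bits, even with public randomness [28].
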